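\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}

\title{Limits of constructive Farkas lemmas:\\
a finite-dimensional obstruction to dual attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Farkas lemma of Pouchol, Tr\'elat and Zhang solves $Ax=b$, $x\in P$, by minimising a dual functional built from a bounded closed convex set that generates the cone $P$. Its formula for an exact solution requires a dual minimiser, which one may hope to secure by choosing the generator well. We prove that this is impossible in general, even in finite dimension. There are a closed convex cone $P\subset\R^8$ and a linear map $A:\R^8\to\R^7$ such that, for every generator, the dual functional has no minimiser for some feasible $b$. The failure persists for every coercive closed convex objective and every dual problem with finitely many variables and closed constraints, including augmented Lagrangians and exact penalties. It comes from a bounded $F_\sigma$ convex subset of $\R^6$ which is not the domain of any piecewise continuous closed convex function. We show that piecewise continuity is the only obstruction in finite dimension. We also determine which cones of a Hilbert space have a largest generator.
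\end{abstract}

\tableofcontents

\section{Introduction and main results}

Fix real Hilbert spaces $X$ and $Y$, an operator $A\in\mathcal L(X,Y)$ and a convex cone $P\subset X$ with $0\in P$. This article is about the system
\begin{equation}\label{system}
Ax=b,\qquad x\in P,
\end{equation}
and about whether a single dual construction can solve it for all $b\in A(P)$.

\subsection{Farkas' lemma and dual attainment}

The classical alternative for \eqref{system} requires $A(P)$ to be closed \cite{CK}. A quantitative criterion without this requirement was found in \cite{HL}. Pouchol, Tr\'elat and Zhang \cite{PTZ} recently extended it to non-closed cones and attached a variational construction to it.

Call $K\subset X$ a \emph{generator} of $P$ if $K$ is bounded, closed and convex, $0\in K$ and $\cone(K)=P$. With $j_K$ its gauge and $\sigma_K$ its support function, define the \emph{cost} and the \emph{dual functional}
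\[
C_K(b):=\inf\{j_K(x),\ Ax=b\},\qquad
J_{K,b}(y):=\tfrac12\sigma_K^2(A^\ast y)-\scl{b}{y}.
\]

\begin{thrm}[{\cite[Proposition 2.1 and Theorem 1.5]{PTZ}}]\label{thm-ptz}
One has $\inf J_{K,b}=-\frac12C_K^2(b)$, and this number is finite exactly when $b\in A(P)$. If $y^\star$ minimises $J_{K,b}$, then $\sigma_K(A^\ast y^\star)\,\partial\sigma_K(A^\ast y^\star)$ contains a solution of \eqref{system}.
\end{thrm}

Adapting the terminology of \cite{PTZ}, we say that $K$ is \emph{weakly constructive for $A$} if $J_{K,b}$ has a minimiser for every $b\in A(P)$. Section 4 of \cite{PTZ} shows that the natural generator $P\cap\overline{B(0,1)}$ can lack this property for a Lorentz cone in $\R^3$. Section 1.5 of the same work asks which cones have a generator, and whether some generator is optimal.

The generator plays no role in \eqref{system} itself, so it can be chosen freely, with full knowledge of $A$. This leads to our main question:
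\begin{center}
\emph{given $P$ and $A$, is there always a weakly constructive generator?}
\end{center}

\subsection{Main contributions}

\begin{itemize}
\item We answer this question in the negative, with a closed cone and seven equations. Changing the objective or the type of dual problem does not help (Theorem~\ref{thm-main}). The heart of the paper is a result on domains of convex functions (Theorem~\ref{thm-domain}).
\item We check that the obstruction so found is the only one, and that it is absent for semialgebraic data or at most three equations (Proposition~\ref{prop-sharp}).
\item We characterise the cones having a largest generator, in any Hilbert space (Theorem~\ref{thm-largest}).
\end{itemize}

\paragraph{Related literature.}
Failure of dual attainment for a \emph{given} objective is classical. It can be repaired by facial reduction \cite{BW}, by Ramana's dual for semidefinite programs \cite{Ramana}, or by the extended duals of \cite{Pataki,LP} for more general cones. Subdifferentials have dense domain \cite{BrR}, and examples of such domains are constructed in \cite{MMW}. In these works the function is either given or built for the purpose. The difficulty in Theorem~\ref{thm-domain} is that \emph{every} closed convex function with a prescribed domain has to be excluded. We know of no earlier result of this kind in finite dimension.

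The strategy of escaping countably many closed sets by successive small moves is inspired by two infinite-dimensional arguments: that of Erd\H{o}s on rational points of $\ell^2$ \cite{Erdos}, and that of Fonf on polyhedral spaces \cite{Fonf}. There, each move can use a new coordinate. Here all moves must fit in $\R^3$, which is the purpose of the flat configurations of Section~\ref{sec-proofs}.

\subsection{An obstruction in finite dimension}

A function $g$ with values in $\R\cup\{+\infty\}$ is \emph{piecewise continuous} if $\dom g$ is a countable union of compact sets on each of which the restriction of $g$ is continuous. Equivalently, the graph of $g$ over $\dom g$ is $\sigma$-compact.

\begin{thrm}\label{thm-domain}
There is a nonempty bounded convex $F_\sigma$ set $\Omega\subset\R^6$ such that no closed convex function with domain $\Omega$ is piecewise continuous. In particular, no such function is subdifferentiable at every point of $\Omega$.
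\end{thrm}

The statement is not vacuous: by Lemma~\ref{lem-fsigma}, every nonempty convex $F_\sigma$ subset of $\R^n$ is the domain of some closed convex function.

\begin{thrm}\label{thm-main}
There are a closed convex cone $P\subset\R^8$ and a linear map $A:\R^8\to\R^7$ with the following properties.
\begin{itemize}
\item[(i)] No generator of $P$ is weakly constructive for $A$.
\item[(ii)] Let $\Phi:\R^8\to\R$ be any convex function whose subgradients all lie in $P$. For some $b\in A(P)$, the function $y\mapsto\Phi(A^\ast y)-\scl by$ has no minimiser.
\item[(iii)] Let $F$ be any closed convex function on $\R^8$ with bounded sublevel sets, $\dom F\subset P$ and $A(\dom F)=A(P)$. Put $v(b):=\inf\{F(x),\ Ax=b\}$. Let $N\in\N$, and let $D:\R^7\times\R^N\to\R\cup\{-\infty\}$ be upper semicontinuous with $D(b,z)\le v(b)$ for all $b,z$. Then, for some $b\in A(P)$,
\[
\forall z\in\R^N,\qquad D(b,z)<v(b).
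\]
\end{itemize}
\end{thrm}

\begin{rmrk}
In (iii), $D(b,\cdot)$ is an arbitrary dual objective satisfying weak duality. Closed constraints on $(b,z)$ are encoded by the value $-\infty$, as in Ramana's dual. Augmented Lagrangians and penalties are covered by
\[
D(b,(y,\lambda))=\inf_x\ F(x)+\scl{y}{b-Ax}+\lambda\,\omega(b-Ax),
\]
where $\omega$ is any continuous function with $\omega(0)=0$.
\end{rmrk}

\subsection{Choice of a generator}

The next result delimits the phenomenon.

\begin{prpstn}\label{prop-sharp}
Let $Y$ be finite-dimensional and assume that $P$ has a generator. Then $P$ has a weakly constructive generator for $A$ if and only if $C_K$ is piecewise continuous for some generator $K$. This is the case if $\operatorname{rank}A\le3$, or if $X=\R^n$ and $P$ has a semialgebraic generator.
\end{prpstn}

We turn to optimal generators. A generator $K$ is \emph{largest} if every generator of $P$ is contained in a multiple of $K$. Up to a constant factor, it then yields the smallest cost for all $A$ and $b$.

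\begin{thrm}\label{thm-largest}
The cone $P$ has a largest generator if and only if $P$ is $F_\sigma$ in $X$ and is a closed subset of some Banach space $E$ continuously embedded in $X$. In that case, with $B_E$ the closed unit ball of $E$, the closure in $X$ of $P\cap B_E$ is a largest generator.
\end{thrm}

\begin{rmrk}
A cone with a generator is $F_\sigma$. Hence, among cones that are closed in such a space $E$, being $F_\sigma$ characterises the existence of a generator. In $L^2(0,1)$, the nonnegative functions that are bounded, or Lipschitz, or of bounded variation, form cones with a largest generator. The nonnegative functions of $C([0,1])$ have no generator at all. When $P=E$, the implication from $F_\sigma$ to the existence of a generator is Saint-Raymond's result on semi-embeddings, see \cite{BoR}.
\end{rmrk}

\subsection{Remarks and perspectives}

\paragraph{Number of equations.}
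Replacing $(P,A)$ by $(P\times\R^j,A\times\mathrm{Id})$ gives a counterexample of every rank at least $7$. We do not know what happens in ranks $4$, $5$ and $6$.

\paragraph{Role of convexity.}
If $g$ is lower semicontinuous on $\R^n$, then so is $\lceil g\rceil$, which has the same domain and is piecewise continuous. Theorem~\ref{thm-domain} shows that no rounding of this kind can preserve convexity.

\paragraph{Facial reduction.}
Theorem~\ref{thm-main} is compatible with \cite{BW,LP}. Those dual problems involve a face depending on $b$, or a cone which need not be closed. Item (iii) shows that for general cones this lack of closedness cannot be removed by adding variables or by changing the objective.

\paragraph{Cones with a generator.}
In finite dimension they are exactly the convex $F_\sigma$ cones (Lemma~\ref{lem-fsigma}). In infinite dimension, we have no intrinsic description beyond the class of Theorem~\ref{thm-largest}.

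\section{Mathematical framework}

\subsection{Notations}

A \emph{closed convex function} is a proper, convex, lower semicontinuous function. Standard facts on such functions are taken from \cite{Rock}. In particular, their restrictions to segments of their domain are continuous. We also use two consequences of Baire's theorem: on a nonempty completely metrisable space, a real-valued lower semicontinuous function is bounded above on some nonempty open set, and its continuity points are dense.

\subsection{Exact duality and piecewise continuity}

\begin{lmm}\label{lem-dual}
Let $v$ be a closed convex function on $\R^m$, and let $D:\R^m\times\R^N\to\R\cup\{-\infty\}$ be upper semicontinuous with $D(b,z)\le v(b)$. If for each $b\in\dom v$ equality holds for some $z$, then $v$ is piecewise continuous. In particular, $v$ is piecewise continuous if $\dom\partial v=\dom v$.
\end{lmm}

\begin{proof}
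The set $\{(b,u,z)\in\R^m\times\R\times\R^N,\ v(b)\le u\le D(b,z)\}$ is closed, hence $\sigma$-compact. Its projection on the first two factors is the graph of $v$. For the last claim, take $D(b,z)=\scl bz-v^\ast(z)$.
\end{proof}

If $K$ is a generator, then $A(K)$ is weakly compact and $C_K=j_{A(K)}$. Thus $C_K$ is a closed convex function with domain $A(P)$, and
\begin{equation}\label{bipolar}
C_K(b)=\sup\{\scl by,\ \sigma_K(A^\ast y)\le1\}.
\end{equation}
If $b\in A(P)$ and this supremum is attained at $y$, then $C_K(b)\,y$ minimises $J_{K,b}$, by Theorem~\ref{thm-ptz}.

\section{Proofs of the obstruction}\label{sec-proofs}

\paragraph{Outline of the proofs.}
The set $\Omega$ contains, as slices, the strict epigraphs of a universal family of convex functions on a ball of $\R^3$ (Section~\ref{ss-set}). From a closed convex function with domain $\Omega$ we extract a level function $h$ (Section~\ref{ss-loc}), which we examine at tips of planar polygons (Section~\ref{ss-conf}).

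A \emph{trap} is a region in which $h$ lies above an affine function at generic tips, although convexity pushes it below that function when a tip slides along a side of its polygon. So $h$ must jump there (Section~\ref{ss-trap}). The key step is that such a jump creates a new trap, which avoids any given compact set of continuity (Section~\ref{ss-key}). This step may add a vertex to the polygons, but it does not increase the dimension. Nested traps then yield a point lying in none of countably many sets of continuity.

\subsection{The set $\Omega$}\label{ss-set}

Let $\Theta=\{0,1\}^{\N}$, with a metric inducing the product topology. Let $(a_i)$ be a sequence of affine functions on $\R^3$ in which every affine function with rational coefficients occurs infinitely often. Set
\[
f(\theta,p):=\sup\big(\{0\}\cup\{a_i(p),\ \theta_i=1\}\big).
\]
This function is lower semicontinuous, and convex in $p$. If $\theta^{[i]}$ denotes $\theta$ with its $i$-th digit set to $1$, then
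\begin{equation}\label{switch}
f(\theta^{[i]},p)=\max\{f(\theta,p),a_i(p)\},\qquad \theta^{[i]}\to\theta\ \text{ as } i\to\infty .
\end{equation}
Embed $\Theta$ in a parabola by $\iota(\theta)=(\bar\theta,\bar\theta^2)$, where $\bar\theta=\sum_i3^{-i}\theta_i$, and define
\[
\Omega:=\conv\{(\iota(\theta),p,u),\ \theta\in\Theta,\ \|p\|\le1,\ f(\theta,p)<u\le1\}\subset\R^6 .
\]
This bounded set is the increasing union of the compact convex sets obtained by requiring $f+1/j\le u\le1$. By strict convexity of the parabola, its slice over $\iota(\theta)$ is exactly the convex set $\{(p,u),\ \|p\|\le1,\ f(\theta,p)<u\le1\}$.

From now on, $g$ is a closed convex function with $\dom g=\Omega$. We write $g(\theta,p,u)$ for $g(\iota(\theta),p,u)$.

\subsection{Localisation}\label{ss-loc}

\begin{lmm}\label{lem-loc}
Let $O\subset\Theta\times\{\|p\|<1\}$ be open, let $T\le1$, and assume that $f<T$ somewhere in $O$. There are an open set $O'\subset O$ and a number $\gamma<T$ such that $f<\gamma$ somewhere in $O'$, and $g(\cdot,\cdot,T)$ is bounded above on $O'\cap\{f\le\gamma\}$.
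\end{lmm}

\begin{proof}
The graph $\Gamma$ of $f$ over $O\cap\{f<T\}$ is a $G_\delta$ set, since $f$ is lower semicontinuous. On $\Gamma$, the function $g(\theta,p,T)$ is finite and lower semicontinuous. It is therefore at most some $k$ on a nonempty set $\Gamma\cap(O'\times I)$, where $O'\subset O$ is open and $I\subset(-\infty,T)$ is an open interval. Choose a rational $\gamma\in I$ larger than the height of some point of this set.

Let $(\theta,p)\in O'$ with $f(\theta,p)\le\gamma$. For large $i$ with $a_i\equiv\gamma$, \eqref{switch} gives $(\theta^{[i]},p,\gamma)\in\Gamma\cap(O'\times I)$. Letting $i\to\infty$, we get $g(\theta,p,T)\le k$.
\end{proof}

Apply the lemma to the whole of $\Theta\times\{\|p\|<1\}$ with $T=1$, to get $O_1$ and $\gamma$. Choose $\beta<\gamma$ such that $f<\beta$ somewhere in $O_1$. Apply it again to $O_1$ with $T=\beta$, to get $O_2$ and $\alpha$. Thus $0<\alpha<\beta<\gamma<1$, and there is $k$ such that
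\begin{equation}\label{bounds}
g(\cdot,\cdot,1)<k\ \text{ on } O_2\cap\{f\le\gamma\},\qquad
g(\cdot,\cdot,\beta)<k\ \text{ on } O_2\cap\{f\le\alpha\}.
\end{equation}

Pick $(\theta^0,p^0)\in O_2$ at which $f<\alpha$. Setting the late digits of $\theta^0$ to zero, we may assume that $f(\theta^0,\cdot)$ is continuous. So there are a cylinder $\Theta_0\ni\theta^0$, a closed ball $B$ centred at $p^0$ and $\alpha'<\alpha$ such that $\Theta_0\times B\subset O_2$ and $f(\theta^0,\cdot)\le\alpha'$ on $B$. We translate and dilate the variable $p$ so that \emph{$B$ becomes the closed unit ball}. Every affine function is still a uniform limit on $B$ of a subsequence of $(a_i)$.

Let $w:=(\gamma-\beta)/32$, and
\[
\psi(p):=\min\Big\{\gamma,\ \alpha'+(\gamma-\alpha')\frac{1-\|p\|}{w}\Big\},\qquad
\Sigma:=\{(\theta,p)\in\Theta_0\times B,\ f(\theta,p)\le\psi(p)\}.
\]
The function $\psi$ is concave and Lipschitz. It equals $\gamma$ when $\|p\|\le1-w$, and $\alpha'$ when $\|p\|=1$. The set $\Sigma$ is compact, has convex slices and contains $\{\theta^0\}\times B$. On $\Sigma$, define
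\[
h(\theta,p):=\min\{u,\ g(\theta,p,u)\le k\}.
\]
By \eqref{bounds}, $h$ is well defined. It is lower semicontinuous and convex in $p$, and
\begin{equation}\label{h}
f<h\le1\ \text{ on }\Sigma,\qquad h(\theta,p)\le\beta\ \text{ whenever }\psi(p)\le\alpha .
\end{equation}

For $(\theta,p)\in\Sigma$, the convex function $u\mapsto g(\theta,p,u)$ is continuous on $(f(\theta,p),1]$. It tends to $+\infty$ at the left end and is less than $k$ at $u=1$. So it takes the value $k$ exactly once, at $h(\theta,p)$. The graph of $h$ is thus homeomorphic to a closed subset of the graph of $g$, and
\begin{equation}\label{reduction}
g\text{ piecewise continuous}\quad\Longrightarrow\quad h\text{ piecewise continuous}.
\end{equation}

\subsection{Flat configurations}\label{ss-conf}

Let $\mathcal P$ be the set of pairs $(\theta,L)$, where $L\subset B$ is compact and convex, $0\in\operatorname{int}L$ and $\{\theta\}\times L\subset\Sigma$. Convex bodies carry the Hausdorff distance, and products the maximum distance.

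For $n\ge1$, let $\mathcal X_n$ be the set of \emph{configurations} $\xi=(\theta,L,q,d_1,\dots,d_n)$, where $(\theta,L)\in\mathcal P$ and $q,d_1,\dots,d_n\in L$, such that:
\begin{itemize}
\item[(F1)] for some $\nu\in\R^3$, one has $\scl\nu\cdot\le1$ on $L$, with equality at $q,d_1,\dots,d_n$;
\item[(F2)] $q\ne d_n$, and the vectors $n_j:=(d_j-q)\times(d_n-q)$ satisfy $\scl{n_j}{n_l}>0$ for all $j,l<n$.
\end{itemize}
Under (F1), condition (F2) says that $d_1,\dots,d_{n-1}$ lie strictly on one side of the line through $q$ and $d_n$, within the supporting plane. In particular, $q\notin\conv\{d_1,\dots,d_n\}$. We call $q$ the \emph{tip} of $\xi$. Condition (F1) is closed, because $\nu$ is locally bounded, and (F2) is open. Hence $\mathcal X_n$ is a locally compact metric space.

\begin{dfntn}
A configuration is \emph{regular} if $h(\theta',q')\to h(\theta,q)$ whenever $(\theta',L',q')\to(\theta,L,q)$ with $(\theta',L')\in\mathcal P$ and $q'\in L'$.
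\end{dfntn}

Regularity depends only on $(\theta,L,q)$, and not on $n$ or the $d_j$. This will allow us to transfer information between $\mathcal X_n$ and $\mathcal X_{n+1}$.

\begin{lmm}\label{lem-regular}
Regular configurations are dense in $\mathcal X_n$, and they satisfy $h(\theta,q)\ge\psi(q)$.
\end{lmm}

\begin{proof}
For density, it suffices to show that every continuity point $\xi$ of the lower semicontinuous function $\xi\mapsto h(\theta,q)$ on $\mathcal X_n$ is regular. Let $(\theta_m,L_m,q_m)\to(\theta,L,q)$ be as in the definition.

Separate $q$ from $\conv\{d_1,\dots,d_n\}$ and subtract a multiple of $\nu$. This gives $\omega\in\R^3$ with $\scl\omega q=0<\scl\omega{d_j}$ for all $j$. Fix $\e>0$, and for large $m$ put
\[
\nu_m:=\frac{\nu+\e\omega}{\scl{\nu+\e\omega}{q_m}},\qquad
d_j^m:=\frac{d_j}{\scl{\nu_m}{d_j}},\qquad
L_m':=L_m\cap\{\scl{\nu_m}{\cdot}\le1\}.
\]
The point $d_j^m$ tends to $d_j/(1+\e\scl\omega{d_j})\in\operatorname{int}L$, so it belongs to $L_m$ for large $m$. Hence $\xi_m:=(\theta_m,L_m',q_m,d_1^m,\dots,d_n^m)$ satisfies (F1) with $\nu_m$.

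Moreover $L_m/\mu_m\subset L_m'\subset L_m$, where $\mu_m:=\max_{L_m}\scl{\nu_m}\cdot$ satisfies $\limsup\mu_m\le1+\e\|\omega\|$. Therefore $\limsup_m\dist(\xi_m,\xi)=O(\e)$. For small $\e$ and large $m$, (F2) holds as well, and $\xi_m\in\mathcal X_n$. Continuity at $\xi$ shows that $\limsup_m|h(\theta_m,q_m)-h(\theta,q)|$ is arbitrarily small when $\e$ is small. This quantity does not depend on $\e$, so it vanishes.

Now let $\xi$ be regular, let $\e\in(0,1)$, and set $L':=\conv((1-\e)L\cup\{q\})\subset L$. On $L'$ we have $\scl\nu p-1\le-\frac\e2\|p-q\|$. As $\psi$ is Lipschitz, for $\Lambda$ large the affine function
\[
a(p):=\psi(q)-\e+\Lambda(\scl\nu p-1)
\]
satisfies $a\le\psi-\e$ on $L'$. For arbitrarily large $i$ we have $|a_i-a|\le\e$ on $B$. Then \eqref{switch} and \eqref{h} give
\[
(\theta^{[i]},L')\in\mathcal P,\qquad h(\theta^{[i]},q)\ge a_i(q)\ge\psi(q)-2\e .
\]
Let $\e\to0$ and $i\to\infty$, and use regularity.
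\end{proof}

\subsection{Channels and traps}\label{ss-trap}

Let $\tau$ be an affine function on $\R^3$ and $\xi\in\mathcal X_n$. For $0\le s<\tau(d_n)-\tau(q)$, let $q^s$ be the point of $[q,d_n]$ with $\tau(q^s)=\tau(q)+s$. Let $\xi^s\in\mathcal X_n$ be obtained from $\xi$ by replacing $q$ with $q^s$.

\begin{dfntn}
A \emph{channel} is a nonempty open set $U\subset\mathcal X_n$, together with an affine function $\tau$ and a number $t$, such that every $\xi\in U$ satisfies
\[
\tau(q)<t<\tau(d_n),\qquad \xi^s\in U\ \text{ for }0\le s<t-\tau(q).
\]
Its \emph{support} $S(U)$ is the closure of $\{(\theta,q),\ \xi\in U\}$, a nonempty compact subset of $\Sigma$.
\end{dfntn}

For an affine function $c$ on $\R^3$, write $\E_c(\xi):=h(\theta,q)-c(q)$. We also regard $c$ as a function on $\Sigma$.

\begin{dfntn}
A channel $U$ is a \emph{trap for $c$} if there are $r,\kappa>0$ such that:
\begin{itemize}
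\item[(T1)] the infimum of $\E_c$ over the regular configurations of $U$ is $0$;
\item[(T2)] if $\xi\in U$ is regular and $\E_c(\xi)<\kappa$, then $\tau(q)+r<t$ and $\E_c(\xi^r)\le-\kappa$.
\end{itemize}
\end{dfntn}

One may always decrease $\kappa$. The function $s\mapsto\E_c(\xi^s)$ is convex and continuous. We shall repeatedly use that, for any $r>0$,
\begin{equation}\label{descent}
\E_c(\xi)\ge0,\quad \E_c(\xi^r)\le-\kappa
\quad\Longrightarrow\quad
\E_c(\xi^s)\le\E_c(\xi)-\kappa s/r\quad(0\le s\le r).
\end{equation}

We give two ways of producing traps: by rotating an affine minorant, or by translating one.

\begin{lmm}\label{lem-rotate}
Let $(U,\tau,t)$ be a channel, $e$ an affine function, $r,\eta,M>0$, and $\pi:=t+r-\tau$. Assume that every regular $\xi\in U$ satisfies
\[
\eta\le\E_e(\xi)\le M,\qquad h(\theta,d_n)\le e(d_n),\qquad\pi(d_n)\ge0,
\]
and that one of them satisfies $\pi(q)\ge8Mr/\eta$. Then $U$ is a trap for some $c$ with $c\ge e+\eta/2$ on $S(U)$.
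\end{lmm}

\begin{proof}
On $U$ we have $r<\pi(q)\le\max_B\pi$. Let $\lambda$ be the infimum of $(\E_e(\xi)-\eta/2)/\pi(q)$ over regular $\xi\in U$, so that $0\le\lambda\le\eta/(8r)$. Then $c:=e+\eta/2+\lambda\pi$ satisfies (T1), and $c\ge e+\eta/2$ on $S(U)$.

Let $\xi\in U$ be regular with $\E_c(\xi)<\eta/4$. Then $\lambda\pi(q)>\eta/4$, so $\pi(q)>2r$, that is, $\tau(q)+r<t$. At $d_n$ we have $h-c\le-\eta/2$. The point $q^r$ lies at least a fraction $\vartheta:=r/\max_B\pi$ of the way from $q$ to $d_n$. By convexity, $\E_c(\xi^r)\le\E_c(\xi)-\vartheta\eta/2$. Thus (T2) holds with $\kappa=\vartheta\eta/4$.
\end{proof}

\begin{lmm}\label{lem-translate}
Let $(U,\tau,t)$ be a channel, $c$ an affine function, $R,\chi>0$, and $\zeta:=\tau-t+R$. Assume that $\zeta(q)>0$ on $U$, and that:
\begin{itemize}
\item[(a)] $\E_c(\xi)\ge0$ for all regular $\xi\in U$;
\item[(b)] $\E_c(\xi)+\chi\zeta(q)/R<\chi/2$ for some regular $\xi\in U$;
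\item[(c)] $\E_c(\xi^{R/2})\le\E_c(\xi)-\chi$ for all regular $\xi\in U$ with $\E_c(\xi)<\chi/2$ and $\zeta(q)<R/2$.
\end{itemize}
Then $U$ is a trap for $c':=c-\chi\zeta/R+m$, for some $m\ge0$.
\end{lmm}

\begin{proof}
Let $m\in[0,\chi/2)$ be the infimum of $\E_c(\xi)+\chi\zeta(q)/R$ over regular $\xi\in U$. Then (T1) holds for $c'$. Set $\kappa':=\min\{\chi/2-m,\chi/4\}$. If $\xi$ is regular and $\E_{c'}(\xi)<\kappa'$, then $\E_c(\xi)<\chi/2$ and $\zeta(q)<R/2$. Hence $\tau(q)+R/2<t$, and (c) gives
\[
\E_{c'}(\xi^{R/2})\le\E_{c'}(\xi)-\chi/2\le-\kappa'.\qedhere
\]
\end{proof}

\begin{lmm}\label{lem-first}
There exists a trap.
\end{lmm}

\begin{proof}
Let $\tau(p):=p_1$, $t:=1-2w$ and $\Xi:=\{p_2^2+p_3^2<w^2\}$. Define
\[
U:=\{\xi\in\mathcal X_1,\ \ q,d_1\in\Xi,\ \ 0<\tau(q)<t<\tau(d_1),\ \ \psi(d_1)<\alpha\}.
\]
This open set contains the configuration given by
\[
\theta^0,\quad L=B\cap\{p_3\le w/2\},\quad q=(\tfrac14,0,\tfrac w2),\quad d_1=\big(\sqrt{1-w^2/4},0,\tfrac w2\big),
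\]
and it is a channel because $\Xi$ is convex. Its tips satisfy $\|q\|<1-w$. By Lemma~\ref{lem-regular} and \eqref{h}, its regular configurations satisfy $h(\theta,q)\ge\gamma$ and $h(\theta,d_1)\le\beta$.

Apply Lemma~\ref{lem-rotate} with $e\equiv\beta$, $\eta=\gamma-\beta$, $M=1$ and $r=2w$. Here $\pi=1-p_1$ and $8Mr/\eta=1/2$. Regular configurations close to the one above have $\pi(q)>1/2$.
\end{proof}

\subsection{Escaping a set of continuity}\label{ss-key}

Let $(U,\tau,t)$ be a channel in $\mathcal X_n$, let $\xi\in U$, and let $0\le a<a'<t-\tau(q)$. Put
\[
\ell:=\tau-\tau(q),\qquad I:=\{q^s,\ a\le s\le a'\}.
\]
For $\rho>0$, consider the inequalities
\begin{equation}\label{tube}
\begin{gathered}
\dist\big((\theta',L',d_1',\dots,d_n'),(\theta,L,d_1,\dots,d_n)\big)<\rho,\\
\dist(q',[q,d_n])<\rho,\qquad a<\ell(q')<a'.
\end{gathered}
\end{equation}
The \emph{tube} $U_\rho$ is the set of $\xi'\in\mathcal X_n$ satisfying \eqref{tube}. The \emph{reversed tube} $V_\rho$ is the set of $\xi'\in\mathcal X_{n+1}$ satisfying \eqref{tube} and $\|d_{n+1}'-q\|<\rho$. In $V_\rho$, tips slide back towards $q$.

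\begin{lmm}\label{lem-tube}
For all sufficiently small $\rho$, the following hold.
\begin{itemize}
\item[(i)] $(U_\rho,\ell,a')$ is a channel contained in $U$. Its support lies in any neighbourhood of $\{\theta\}\times I$ prescribed in advance.
\item[(ii)] If $a>0$, then $(V_\rho,-\ell,-a)$ is a channel, and forgetting $d'_{n+1}$ maps it into $U_\rho$. The values of $\ell(q')$ at its regular configurations are dense in $(a,a')$.
\end{itemize}
\end{lmm}

\begin{proof}
As $\rho\to0$, all tuples satisfying \eqref{tube} become uniformly close to the compact set $\{\xi^s,\ a\le s\le a'\}\subset U$. For small $\rho$ they therefore satisfy (F2) at order $n$, and those lying in $\mathcal X_n$ belong to $U$. This gives the inclusions and the claim on the support.

The $\rho$-neighbourhood of $[q,d_n]$ is convex and contains $d_n'$ and $d_{n+1}'$. So sliding the tip towards either point preserves the first two inequalities of \eqref{tube}. For small $\rho$ we also have $\ell(d_n')>a'$ and, if $a>0$, $\ell(d_{n+1}')<a$. Since $U_\rho$ contains $\xi^s$ for $a<s<a'$, it only remains to find configurations in $V_\rho$.

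Fix $s\in(a,a')$ and $\lambda<1$ close to $1$. In the supporting plane of $\xi$, take a point $x$ close to $q^s$ and off the line through $q$ and $d_n$, on the side opposite to $d_1,\dots,d_{n-1}$ (either side if $n=1$). If $x$ is close enough to $q^s$, then $d_1,\dots,d_n$ all lie strictly on one side of the line through $x$ and $q$. Also $\lambda x\in L$, because $\lambda q^s\in\operatorname{int}L$. Hence
\[
\big(\theta,\ \lambda\conv(L\cup\{x\}),\ \lambda x,\ \lambda d_1,\dots,\lambda d_n,\ \lambda q\big)
\]
belongs to $\mathcal X_{n+1}$, with $\nu/\lambda$ in (F1). For $\lambda$ close to $1$ and $x$ close to $q^s$, it lies in $V_\rho$ and $\ell(\lambda x)$ is as close to $s$ as we wish. We conclude by Lemma~\ref{lem-regular}.
\end{proof}

The next lemma is the key step. It yields a trap on whose support $h$ is \emph{small} along a given set of continuity.

\begin{lmm}\label{lem-key}
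Let $U$ be a trap, and let $Z\subset\Sigma$ be a compact set on which the restriction of $h$ is continuous. There are $\mu>0$ and a trap $U'$, for some $c'$, such that $S(U')\subset S(U)$ and $h<c'-\mu$ on $Z\cap S(U')$.
\end{lmm}

\begin{proof}
Let $c,r,\kappa$ be the data of $U$, and $M:=1+\sup_\Sigma|h-c|$. Fix $a\in(0,r/2)$ with $512Ma/\kappa\le r/10$. By (T1), there is a regular $\xi\in U$ with
\[
\E_c(\xi)<\min\{\kappa/32,\ \kappa a/(2r)\}.
\]
Form the tubes around $\xi$ with parameters $a$ and $a':=a+r/2<r$. Set $e:=c-\kappa\ell/(2r)$. By (T2) and \eqref{descent}, $h<e$ on $\{\theta\}\times I$. The set $Z\cap\{h\ge e\}$ is compact and misses $\{\theta\}\times I$. So we can fix $\rho$ so small that Lemma~\ref{lem-tube} applies and
\begin{equation}\label{onZ}
h<e\quad\text{on }Z\cap S(U_\rho).
\end{equation}
As $\xi$ is regular, we can also require that every $\xi'\in V_\rho$ satisfies
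\begin{equation}\label{anchor}
h(\theta',d'_{n+1})\le c(d'_{n+1})+\kappa/32,\qquad|\ell(d'_{n+1})|<a .
\end{equation}

\emph{Case 1: some regular $\xi'\in U_\rho$ satisfies $\E_c(\xi')+\kappa(\ell(q')-a)/(2r)<\kappa/8$.}
We apply Lemma~\ref{lem-translate} to $U':=U_\rho$ with $R=r/2$ and $\chi=\kappa/4$, so that $\zeta=\ell-a$. Condition (a) comes from (T1), condition (b) is the case assumption, and (c) follows from (T2) and \eqref{descent}. Thus $U'$ is a trap for some
\[
c'\ge c-\kappa(\ell-a)/(2r)=e+\kappa a/(2r).
\]

\emph{Case 2: there is no such $\xi'$.}
Then $\E_c\ge\kappa/16$ at all regular configurations of $U_\rho$ with $\ell(q')<a+r/8$. Let $U'$ be the set of $\xi'\in V_\rho$ with $\ell(q')<a+r/8$. It is a channel for $(-\ell,-a)$, and $S(U')\subset S(U_\rho)$. Since regularity does not involve the points $d_j'$, the bound $\E_c\ge\kappa/16$ holds at all regular configurations of $U'$.

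We apply Lemma~\ref{lem-rotate} to $U'$, with $c+\kappa/32$ in place of $e$, $2a$ in place of $r$, and $\eta=\kappa/32$. Then $\pi=\ell+a$, and the conditions at $d'_{n+1}$ are given by \eqref{anchor}. By Lemma~\ref{lem-tube}(ii), some regular configuration of $U'$ has
\[
\pi(q')\ge r/10\ge512Ma/\kappa=8M(2a)/\eta .
\]
Thus $U'$ is a trap for some $c'$ with $c'\ge c+\kappa/32\ge e+\kappa/32$ on $S(U')$.

In both cases, \eqref{onZ} gives the result with $\mu:=\min\{\kappa a/(2r),\kappa/32\}$.
\end{proof}

Conversely, we can shrink a trap so that $h$ is \emph{large} on all of its support, and not only at regular tips.

\begin{lmm}\label{lem-confine}
Let $U$ be a trap for $c$, and let $\mu>0$. There is a trap $U'\subset U$ such that $h>c-\mu$ on $S(U')$.
\end{lmm}

\begin{proof}
We may assume $\kappa\le\mu$. Call $\xi\in U$ \emph{low} if it is regular and $\E_c(\xi)<\kappa/8$. For such $\xi$, let $\delta(\xi)\in(0,r]$ be the first $s$ at which $\E_c(\xi^s)\le-\kappa$. Let $\Delta\in(0,r]$ be the supremum of $\delta$ over all low configurations. Since $\delta(\xi)\le\Delta\le r$, convexity and (T2) give
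\begin{equation}\label{Delta}
\E_c(\xi^\Delta)\le-\kappa\qquad\text{for every low }\xi .
\end{equation}

Choose a low $\xi$ with $\delta(\xi)>\Delta/2$, and form the tube around it with $a=0$ and $a'=\Delta/2$. Then $h>c-\kappa$ on $\{\theta\}\times I$. By lower semicontinuity, $h>c-\kappa$ on $S(U_\rho)$ for small $\rho$.

It remains to apply Lemma~\ref{lem-translate} to $U':=U_\rho$, with $R=\Delta/2$, $\chi=\kappa/4$ and $\zeta=\ell$. Condition (a) comes from (T1), and (c) from \eqref{Delta} and \eqref{descent}. For (b), note that $\xi^s\in U_\rho$ for small $s>0$. By Lemma~\ref{lem-regular}, $U_\rho$ therefore contains regular configurations $\xi'\to\xi$. Along them $\ell(q')\to0$, and $\E_c(\xi')\to\E_c(\xi)<\chi/2$ because $\xi$ is regular.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm-domain}]
Suppose that $g$ is piecewise continuous. By \eqref{reduction}, $\Sigma=\bigcup_{j\ge1}Z_j$, where each $Z_j$ is compact and the restriction of $h$ to $Z_j$ is continuous. Let $U^0$ be the trap of Lemma~\ref{lem-first}.

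Given a trap $U^{j-1}$, apply Lemma~\ref{lem-key} with $Z=Z_j$. Then apply Lemma~\ref{lem-confine} to the resulting trap, with the resulting $c'$ and $\mu$. We obtain a trap $U^j$ with $S(U^j)\subset S(U^{j-1})$, such that $h>c'-\mu$ on $S(U^j)$ and $h<c'-\mu$ on $Z_j\cap S(U^j)$. Hence $S(U^j)\cap Z_j=\emptyset$.

The nested nonempty compact sets $S(U^j)\subset\Sigma$ have a common point, which lies in no $Z_j$. This is a contradiction. The last assertion of the theorem follows from Lemma~\ref{lem-dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
The convex cone $Q:=\cone(\{1\}\times\Omega)\subset\R^7$ is $F_\sigma$. By Lemma~\ref{lem-fsigma} it has a compact generator $K_0$. Let
\[
P:=\{(\lambda x,\lambda),\ x\in K_0,\ \lambda\ge0\}\subset\R^8,
\]
which is a closed convex cone, and let $A$ be the projection onto the first seven coordinates. Then $A(P)=Q$.

(iii) Since $F$ has compact sublevel sets, $v$ is a closed convex function with domain $Q$. Thus $v(1,\cdot)$ is a closed convex function with domain $\Omega$. By Theorem~\ref{thm-domain}, $v$ is not piecewise continuous, and Lemma~\ref{lem-dual} gives the claim.

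(ii) Let $F:=\Phi^\ast$. Its sublevel sets are bounded because $\Phi$ is finite. Its domain lies in the closure of the range of $\partial\Phi$, hence in $P$. The associated function $v$ is closed convex with conjugate $\Phi\circ A^\ast$, so
\[
v(b)=\sup_yD(b,y),\qquad D(b,y):=\scl by-\Phi(A^\ast y).
\]
If this supremum were attained for all $b\in Q$, we would have $A(\dom F)=\dom v=Q$, and (iii) would fail.

(i) Take $\Phi=\frac12\sigma_K^2$. Its subgradients are nonnegative multiples of points of $K$.
\end{proof}

\section{Weakly constructive generators and largest generators}

\subsection{Proof of Proposition~\ref{prop-sharp}}

If $K$ is weakly constructive, apply Lemma~\ref{lem-dual} to $v=\frac12C_K^2$ and $D(b,y)=-J_{K,b}(y)$. It shows that $C_K$ is piecewise continuous.

For the converse we borrow a device from polyhedral renorming, see \cite{DFH}. Assume that $C_K$ is piecewise continuous, and write $\{C_K=1\}=\bigcup_{n\ge1}S_n$ with $S_n$ compact. By \eqref{bipolar} and compactness, there are nonempty finite sets $Y_n\subset\{\sigma_K\circ A^\ast\le1\}$ such that $\max_{y\in Y_n}\scl by>n/(n+1)$ on $S_n$. Define the closed sublinear function
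\[
\varphi(b):=\max\Big\{C_K(b),\ \sup_{n\ge1}\big(1+\tfrac1n\big)\max_{y\in Y_n}\scl by\Big\}.
\]
Since $C_K\le\varphi\le2C_K$, the set $K':=\{x\in K,\ \varphi(Ax)\le1\}$ is a generator with $A(K')=\{\varphi\le1\}$. Thus $C_{K'}=\varphi$.

Let $b\in A(P)\setminus\{0\}$. Then $\varphi(b)>C_K(b)$, whereas the $n$-th term of the supremum is at most $(1+1/n)C_K(b)$. So the supremum is attained: $\varphi(b)=\scl by$ for some $y$ with $\scl\cdot y\le\varphi$, that is, with $\sigma_{K'}(A^\ast y)\le1$. By the observation following \eqref{bipolar}, $K'$ is weakly constructive.

If $K$ is semialgebraic, so is the graph of $C_K$. It is then a finite union of locally closed sets, hence $\sigma$-compact.

Finally, let $\operatorname{rank}A\le3$, let $K$ be a generator, and put $L:=A(K)$, $Q:=A(P)$ and
\[
L':=\conv\big(\{0\}\cup\{b\in L,\ \|b\|\in2^{\mathbb Z}\}\big).
\]
The set $L'$ is compact and $\frac12L\subset L'\subset L$. So $K':=K\cap A^{-1}(L')$ is a generator with $C_{K'}=j_{L'}$.

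A convex function is continuous on each relatively open convex subset of its domain, and such a subset is $\sigma$-compact. A convex cone of dimension at most $2$ is a finite union of relatively open convex sets. The same holds for $Q$ if $\overline Q$ contains a line, since the boundary of $\overline Q$ then lies in two planes. We may thus assume that $\overline Q$ is three-dimensional and pointed.

Then $\overline Q$ has countably many two-dimensional faces. By the above, $C_{K'}$ is piecewise continuous on the part of $Q$ lying in these faces or in the interior of $\overline Q$. The rest of $Q$ lies in the closed set $W$ obtained from $\partial\overline Q$ by removing the relative interiors of these faces. This set is a union of extreme rays of $\overline Q$. By extremality, $C_{K'}(b)=2^{-j}\|b\|$ on
\[
\big\{b\in W\setminus\{0\},\ \ 2^jb/\|b\|\in L,\ \ 2^{j+1}b/\|b\|\notin L\big\},\qquad j\in\mathbb Z .
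\]
These sets are locally closed and cover $W\cap Q\setminus\{0\}$. Hence $C_{K'}$ is piecewise continuous. \qed

\subsection{Proof of Theorem~\ref{thm-largest}}

For any generator $K$, the set $K-K$ is weakly compact, convex and symmetric. It is therefore the unit ball of a Banach space $E_K=P-P$ continuously embedded in $X$.

\paragraph{Necessity.}
Let $K$ be a largest generator. Then $P=\bigcup_nnK$ is $F_\sigma$. We claim that $j_K$ is bounded on $P\cap(K-K)$. This implies that $P$ is closed in $E_K$, because a sequence of $P$ converging in $E_K$ then stays in a multiple of the closed set $K$.

Otherwise, there are $x_n=u_n-v_n\in P$, $n\ge1$, with $u_n,v_n\in K$ and $j_K(x_n)>8^n$. Let $z:=\sum_n2^{-n}v_n\in K$. By lower semicontinuity, choose $\delta_n\in(0,1]$ with $j_K(x_n+\delta_nz)>8^n$. The set
\[
K':=K+\Big\{\sum_n\lambda_n4^{-n}(x_n+\delta_nz),\ 0\le\lambda_n\le1\Big\}
\]
is bounded, closed and convex, and it contains $K$.

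Let us check that $K'\subset P$. For $(\lambda_n)\neq0$, put $\delta:=\sum_n\lambda_n4^{-n}\delta_n>0$. The series above equals $\sum_n(\delta2^{-n}v_n+\lambda_n4^{-n}x_n)$. All its terms lie in $P$. As soon as $2^{-n}\le\delta$, the $n$-th term is
\[
\lambda_n4^{-n}u_n+(\delta2^{-n}-\lambda_n4^{-n})v_n\in\delta2^{-n}K .
\]
So a tail of the series lies in $\delta K$, and the sum lies in $P$. Thus $K'$ is a generator on which $j_K$ is unbounded, a contradiction.

\paragraph{Sufficiency.}
Let $P$ be closed in $E$, and $P=\bigcup_nW_n$ with each $W_n$ closed in $X$. Let $K$ be the closure of $P\cap B_E$ in $X$. We first prove that $K\subset P$. Take $x_k\in P\cap B_E$ converging in $X$ to some $\bar x$, and suppose that $\bar x\notin P$.

By Baire's theorem, some $W_n$ contains $P\cap(z+\e B_E)$, with $z\in P$ and $\e>0$. Passing to the limit in $z+\e x_k$ gives $z+\e\bar x\in P$, so $\bar x\in E$. For $z\in P$, define
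\[
m(z):=\max\{s\ge0,\ z+s\bar x\in P\}.
\]
Since $P$ is closed in $E$ and $\bar x\notin P$, this function is well defined, finite, concave and upper semicontinuous on $P$ for the topology of $E$. Hence $G:=\{m=0\}$ is a $G_\delta$ subset of $E$, and $0\in G$. By Baire's theorem again, there are new $n$, $z\in G$ and $\e>0$ such that $G\cap(z+\e B_E)\subset W_n$.

Put $\e':=\e/\max\{1,\|\bar x\|_E\}$. The function $s\mapsto m(z+sx_k)$ is concave and upper semicontinuous on $[0,\infty)$, hence continuous, and it vanishes at $0$. So there is $s_k\in[0,\e']$ with $s_k+m(z+s_kx_k)=\e'$. The points
\[
z+s_kx_k+(\e'-s_k)\bar x
\]
belong to $G\cap(z+\e B_E)\subset W_n$, and converge in $X$ to $z+\e'\bar x$. Thus $z+\e'\bar x\in P$, contradicting $m(z)=0$.

Consequently $K$ is a generator. If $K'$ is another one, the inclusion $E_{K'}\subset E$ is continuous by the closed graph theorem. So $K'$ lies in a multiple of $P\cap B_E$, hence of $K$. \qed

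\appendix
\section{An elementary fact on convex $F_\sigma$ sets}

The following is folklore; see \cite{Klee} for related results on projections of closed convex sets.

\begin{lmm}\label{lem-fsigma}
A convex cone $Q\subset\R^n$ containing $0$ has a generator if and only if it is $F_\sigma$. Every nonempty convex $F_\sigma$ set $\Omega\subset\R^n$ is the domain of a closed convex function.
\end{lmm}

\begin{proof}
Necessity is clear. Conversely, write $Q=\bigcup_{j\ge1}Q_j$ with $Q_j$ compact, and choose $\e_j>0$ with $\e_jQ_j\subset B(0,1/j)$. The set $\{0\}\cup\bigcup_j\e_jQ_j$ is compact. Its convex hull is therefore compact, and it generates $Q$. For the second claim, take $j_K(1,\cdot)$, where $K$ is a generator of $\cone(\{1\}\times\Omega)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.}, 83:495--530, 1981.
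\bibitem{BoR} J.~Bourgain and H.~P. Rosenthal. Applications of the theory of semi-embeddings to Banach space theory. \emph{J. Funct. Anal.}, 52:149--188, 1983.
\bibitem{BrR} A.~Br{\o}ndsted and R.~T. Rockafellar. On the subdifferentiability of convex functions. \emph{Proc. Amer. Math. Soc.}, 16:605--611, 1965.
\bibitem{CK} B.~D. Craven and J.~J. Koliha. Generalizations of Farkas' theorem. \emph{SIAM J. Math. Anal.}, 8:983--997, 1977.
\bibitem{DFH} R.~Deville, V.~Fonf and P.~H\'ajek. Analytic and polyhedral approximation of convex bodies in separable polyhedral Banach spaces. \emph{Israel J. Math.}, 105:139--154, 1998.
\bibitem{Erdos} P.~Erd\H{o}s. The dimension of the rational points in Hilbert space. \emph{Ann. of Math.}, 41:734--736, 1940.
\bibitem{Fonf} V.~P. Fonf. Polyhedral Banach spaces. \emph{Math. Notes}, 30:809--813, 1981.
\bibitem{HL} O.~Hern\'andez-Lerma and J.~B. Lasserre. Cone-constrained linear equations in Banach spaces. \emph{J. Convex Anal.}, 4:149--164, 1997.
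\bibitem{Klee} V.~Klee. Some characterizations of convex polyhedra. \emph{Acta Math.}, 102:79--107, 1959.
\bibitem{LP} M.~Liu and G.~Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. arXiv:1507.00290, 2015.
\bibitem{MMW} S.~M. Moffat, W.~M. Moursi and X.~Wang. Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions. arXiv:1507.07145, 2015.
\bibitem{Pataki} G.~Pataki. Strong duality in conic linear programming: facial reduction and extended duals. arXiv:1301.7717, 2013.
\bibitem{PTZ} C.~Pouchol, E.~Tr\'elat and C.~Zhang. Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality. arXiv:2603.11859, 2026.
\bibitem{Ramana} M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Math. Program.}, 77:129--162, 1997.
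\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
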